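\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{url}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\tO}{\widetilde O}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Variance-Adaptive Multiplicative-Weights Mechanism for Online Shadow Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Private Multiplicative Weights (PMW) is a standard tool for answering exponentially many adaptive queries from one data set, whether the data are classical samples or copies of a quantum state. A recent Bernstein-type refinement of PMW showed that small query variance can reduce the number of updates. This paper shows that variance also controls the error attainable from a given amount of data, even in the quantum setting, where measurements disturb the data. The proposed mechanism receives $n$ independent copies of an unknown $d$-dimensional state and answers $k$ adaptively chosen Hermitian observables of arbitrary norm. For $0<\alpha\leq1$, with probability $1-\beta$, every answer is within $\alpha$ standard deviations of the true expectation, using $n=\tO(\sqrt{\log d}\,\log k/\alpha^2)$ copies. The hidden factors are polylogarithmic in $n/\beta$, and no variance bound is supplied to the mechanism. For observables between $0$ and $I$, this improves the cost of additive error $\tau$ from $1/\tau^3$ to $1/\tau^2$, and to $1/\tau$ when a constant relative error is also allowed. Up to the hidden factors, the bound matches a classical lower bound in the range where that lower bound applies. The mechanism uses collective measurements and is not claimed to be differentially private.
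\end{abstract}

\section{Introduction}

Data that are expensive to collect are usually analyzed many times, and each analysis is chosen in light of the previous ones. A laboratory that holds copies of a quantum state, for instance, may estimate an energy, revise its model, and then ask for the probability of a rare outcome. Online shadow tomography is the problem of answering such a sequence of queries from few copies~\cite{aaronson2018,aaronson2019}. Its classical special case is adaptive data analysis~\cite{dwork2015}.

Two effects limit this reuse. The analyst can learn the fluctuations of the sample and choose queries that overfit them. In addition, each quantum measurement disturbs the copies on which later answers depend. Methods derived from Private Multiplicative Weights (PMW)~\cite{hardt2010} control both effects: they answer from a public hypothesis and pay only when a noisy test finds that hypothesis inaccurate. For $k$ bounded observables in dimension $d$, this approach attains additive error $\alpha$ with $\tO(\sqrt{\log d}\,\log k/\alpha^3)$ copies~\cite{chen2026}.

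That guarantee depends on the range of a query. A single observable of variance $v$, measured on $n$ fresh copies, has error of order $\sqrt{v/n}$, which is far smaller for rare events, for fidelities close to one, and for energies of approximate eigenstates.

Benstaali, Louafi, and Bessah~\cite{benstaali2026} recently made the PMW step depend on the variance. They showed that, with accurate measurements, the number of updates drops from $O(1/\alpha^2)$ to $O(1/\alpha)$ if the variance under the hypothesis is at most $B$ times the error on every updated round. They also noted that this gives no reduction in noise unless a bound on $B$ is public. Their work raises the question of whether one mechanism can give every adaptive query the error that its own variance permits.

We answer this question for estimation from independent copies of a quantum state. With no prior information on the variances, the error $\sqrt{v/n}$ can be attained for all queries simultaneously, up to a factor polylogarithmic in $d$, $k$, $n$, and the inverse failure probability.

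The paper makes three contributions:
\begin{enumerate}
\item We construct a cascade in which each group of copies checks the previous group. A disagreement triggers a physical correction of both groups.
\item We prove that the disturbance caused by a check is bounded by second moments of the query, and that the corrections pay for it.
\item We deduce that $\tO(\sqrt{\log d}\,\log k/\alpha^2)$ copies suffice for an error of $\alpha\leq1$ standard deviations on every query (Theorem~\ref{thm:main}). Additive-error, relative-error, and classical guarantees follow.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and state the main theorem. Section~\ref{sec:framework} defines the cascade. Section~\ref{sec:disturbance} studies its effect on one copy, and Section~\ref{sec:potential} proves its accuracy on suitably scaled queries. Section~\ref{sec:step} finds the scale and completes the proof. Section~\ref{sec:tradeoff} gives the consequences, Section~\ref{sec:discussion} discusses optimality and limitations, and Section~\ref{sec:conclusion} concludes.

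\section{Related Work}
\label{sec:related}

The result draws on private query release, adaptive data analysis, and shadow tomography. We review each in turn.

\subsection{Variance-sensitive multiplicative weights}

Hardt and Rothblum~\cite{hardt2010} introduced PMW. The analysis in~\cite{benstaali2026} shows that an update with error $e$ and variance $v$ can make progress of order $e^2/(v+e)$, and it motivates the scaling used here. Ghazi et al.~\cite{ghazi2025} obtained private relative-error release for a classical workload that is fixed in advance. The quadratic term in our exponential update comes from second-order regret bounds for experts~\cite{cesa2007} and for matrices~\cite{steinhardt2014}.

\subsection{Adaptive data analysis}

Dwork et al.~\cite{dwork2015} showed that differential privacy prevents overfitting. Bassily et al.~\cite{bassily2016} obtained the sample bound $\tO(\sqrt{\log d}\,\log k/\alpha^3)$ for bounded queries on a universe of size $d$. Feldman and Steinke~\cite{feldman2017,feldman2018} gave errors that scale with the standard deviation. Their bound for exponentially many queries also grows as $1/\alpha^3$. Lyu and Talwar~\cite{lyu2025} proved the lower bound discussed in Section~\ref{sec:discussion}. The optimal dependence on $\alpha$ for bounded classical queries is the subject of recent work by Gribelyuk et al.~\cite{gribelyuk2026}, and we claim no priority for that special case.

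\subsection{Online shadow tomography}

Aaronson~\cite{aaronson2018} introduced shadow tomography. Aaronson and Rothblum~\cite{aaronson2019} connected gentle measurement with differential privacy and gave a quantum version of PMW, building on online learning of states~\cite{aaronson2018online}. B\u{a}descu and O'Donnell~\cite{badescu2021} improved the threshold test. Chen, O'Donnell, Pelecanos, and Wright~\cite{chen2026} then reached the rate of~\cite{bassily2016}. Classical shadows~\cite{huang2020} also have variance-dependent bounds, but the relevant variance is that of a randomized estimator and can grow polynomially with $d$.

\subsection{Synthesis of Existing Approaches}

Table~\ref{tab:comparison} compares the bounds. Several ingredients below are borrowed. Noisy threshold measurements of an empirical average appear in~\cite{aaronson2019,badescu2021,chen2026}. The idea of measuring damage by a sum of single-copy operators on a purification, and charging it to updates, is taken from~\cite{chen2026}. Checking one sample against another goes back to the reusable holdout~\cite{dwork2015holdout}. The form of our damage operator was suggested by Alberti's variational formula for fidelity~\cite{alberti1983}, and the last reduction is a trimmed mean~\cite{lugosi2021}. The new ingredients are the correction channel of Section~\ref{sec:update} and its use in a cascade whose disturbance is controlled by second moments.

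\begin{table*}[t]
\caption{Representative bounds for $k$ adaptive queries in dimension $d$, with lower-order logarithmic factors omitted.}
\label{tab:comparison}
\centering
\begin{tabular}{l c c c}
\toprule
\textbf{Approach} & \textbf{Quantum data} & \textbf{Error scales with standard deviation} & \textbf{Samples or copies}\\
\midrule
Bassily et al.~\cite{bassily2016} & $\times$ & $\times$ & $\sqrt{\log d}\,\log k/\alpha^3$\\
Feldman and Steinke~\cite{feldman2017} & $\times$ & $\checkmark$ (discretized range) & $\sqrt{\log d}\,\log k/\alpha^3$\\
Aaronson and Rothblum~\cite{aaronson2019} & $\checkmark$ & $\times$ & $\log^2 d\,\log^2 k/\alpha^8$\\
B\u{a}descu and O'Donnell~\cite{badescu2021} & $\checkmark$ & $\times$ & $\log d\,\log^2 k/\alpha^4$\\
Chen et al.~\cite{chen2026} & $\checkmark$ & $\times$ & $\sqrt{\log d}\,\log k/\alpha^3$\\
\textbf{This paper} & $\checkmark$ & $\checkmark$ & $\sqrt{\log d}\,\log k/\alpha^2$\\
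\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries and Notations}
\label{sec:prelim}

Let $\calH=\mathbb C^d$. For a state $\rho$ and a Hermitian matrix $Y$ on $\calH$, write
$$
\rho(Y)=\tr(\rho Y),\qquad \Var_\rho(Y)=\rho(Y^2)-\rho(Y)^2.
$$
The norm of a matrix is its operator norm, and $\preceq$ is the semidefinite order. In an operator inequality, a scalar stands for that multiple of the identity. The adjoint of a channel $\calU$ is $\calU^*$. Logarithms are natural unless a base is shown.

\begin{lemma}[Second-order exponential update]
\label{lem:exp}
If $Y$ and $F$ are Hermitian and $\|F\|\leq1/2$, then
$$
\tr e^{Y+F-F^2}\leq\tr e^Y+\tr(e^YF).
$$
\end{lemma}

\begin{proof}
The Golden--Thompson inequality states that $\tr e^{Y+Y'}\leq\tr(e^Ye^{Y'})$ for Hermitian $Y,Y'$~\cite{bhatia1997}. Apply it with $Y'=F-F^2$, and use $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$.
\end{proof}

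\section{Problem Statement}
\label{sec:problem}

A mechanism receives $\rho^{\otimes n}$ for an unknown state $\rho$ on $\calH$. In round $t\in\{1,\ldots,k\}$, an analyst sends the classical description of a Hermitian matrix $A_t$. The mechanism may perform any quantum operation on its copies, and it returns a number $\widehat a_t$ before the next round. The analyst may know $\rho$ and may choose $A_t$ as any randomized function of the earlier answers. Set
$$
a_t=\rho(A_t),\qquad v_t=\Var_\rho(A_t).
$$
Here the variance is taken under the true state, whereas in~\cite{benstaali2026} it is taken under the hypothesis.

\begin{theorem}[Variance-adaptive online shadow tomography]
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $d,k,n\geq2$, $\alpha\in(0,1]$, and $\beta\in(0,1/2]$ satisfy
\begin{equation}
\label{eq:n}
n\geq\frac{c}{\alpha^2}\sqrt{\log\frac{dn}{\beta}}\;\log\frac{kn}{\beta}\;\log^3\frac n\beta.
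\end{equation}
Then there is a mechanism, depending only on $d,k,n,\beta$, such that for every $\rho$ and every analyst,
$$
\Pr\bigl[\,|\widehat a_t-a_t|\leq\alpha\sqrt{v_t}\ \text{ for all }t\leq k\,\bigr]\geq1-\beta.
$$
\end{theorem}

The notation $\tO$ hides factors polylogarithmic in $n/\beta$. Throughout the proof, we use the parameters
\begin{gather*}
L=\left\lceil\log_2\frac{n^2}{\beta}\right\rceil,\qquad
m=\left\lfloor\frac nL\right\rfloor,\qquad N=\frac{4m}{9},\\
\kappa=\frac1{100(L+\log d)},\qquad \ell=6L+\log k,\\
\gamma=\frac{6\ell}{N\sqrt\kappa},\qquad \Gamma=(37L)^2\gamma.
\end{gather*}
For a sufficiently large $c$, condition~\eqref{eq:n} gives $m\geq n/(2L)$ and $\Gamma=O(L^3\ell/(n\sqrt\kappa))\leq\alpha^2/27^2$. Since $\gamma\geq1/(n\sqrt\kappa)$, we also have
\begin{equation}
\label{eq:params}
\frac1n\leq\gamma\leq\Gamma\leq\frac1{100},
\qquad
\frac1\kappa\leq n^2\gamma^2\leq\beta\gamma2^L.
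\end{equation}

\section{Proposed Cascade Framework}
\label{sec:framework}

We first build a routine for queries that have already been scaled by their variance.

\begin{definition}[Admissible query]
A Hermitian matrix $F$ on $\calH$ is admissible if $\|F\|\leq1/2$ and $\rho(F^2)\leq\gamma$.
\end{definition}

The routine maintains levels $0,\ldots,L$. Level $0$ is a classical hypothesis and supplies the answers. The other levels hold copies of $\rho$. When two adjacent levels disagree on $F$, they are moved toward each other, and the higher level moves half as far. In the analysis, level $j$ has weight $2^j$. The unknown value $\rho(F)$ then cancels from the combined progress, so the mechanism never needs to decide which level was wrong.

\subsection{Levels and cells}

Level $0$ stores a positive definite matrix $H_0$, initially $I/d$. Its estimate of $F$ is the scalar $M_0(F)=\tr(H_0F)$.

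Each level $j\geq1$ has $m$ cells. The Hilbert space of a cell is
$$
(\calH\oplus\calH)\oplus\mathbb C\ket\circ\oplus\mathbb C\ket\ast.
$$
We call $\calH\oplus\calH$ the active space and label its two components $+$ and $-$. The states $\ket\circ$ and $\ket\ast$ mean empty and discarded. Independently for each cell, the initial state is $\ket\circ$ with probability $4/9$. Otherwise it is a fresh copy of $\rho$, embedded in the active space by $x\mapsto(x,2x)/\sqrt5$. The mechanism keeps no other record of these choices. It uses at most $mL\leq n$ copies.

The level also stores two matrices $B_+$ and $B_-$ on $\calH$, initially $I$. We omit their level index. The routine aborts if either has an eigenvalue below $1/2$, so $B_\pm\succeq I/2$ whenever an operation begins. Define
\begin{gather*}
J=\begin{pmatrix}B_+^{1/2}\\ B_-^{1/2}\end{pmatrix},\qquad
Z=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\\
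G=\begin{pmatrix}0&g\\ g^\dagger&0\end{pmatrix},\qquad
g=B_+^{-1/2}FB_-^{-1/2}.
\end{gather*}
Operators on the active space are extended by zero to the whole cell. Note that $ZG=-GZ$, and that $\|G\|\leq1$ when $\|F\|\leq1/2$. Write $G^{(i)}$ for $G$ acting on cell $i$. The estimate of level $j$ is the observable
\begin{align*}
M_j(F)&=\frac1N\sum_{i=1}^mG^{(i)}+\tr(H_jF),\\
H_j&=\frac{4^{-j}}d\left(e^{(I-B_-)/\kappa}-e^{(I-B_+)/\kappa}\right).
\end{align*}
It is linear in $F$, and its initial expectation is $\rho(F)$. The term involving $H_j$ will keep $B_\pm$ away from the abort boundary.

\subsection{Sparse screening}

Let
$$
p(x)=\frac1{1+\exp\bigl(-\ell(x-27\gamma)/\gamma\bigr)}.
$$
For $1\leq j\leq L$, the measurement $\mathsf{Test}(j,F)$ has Kraus operators
$$
K_1=\sqrt{p(X)},\qquad K_0=\sqrt{1-p(X)},
$$
where $X=M_{j-1}(F)-M_j(F)$. The test fires if the outcome is $1$. Since $ye^{-\ell y/\gamma}\leq\gamma/\ell\leq1$ for $y\geq0$, every real $x$ satisfies
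\begin{align}
p(x)(26\gamma-x)&\leq e^{-\ell},\label{eq:fire}\\
(1-p(x))(x-28\gamma)&\leq e^{-\ell}.\label{eq:nofire}
\end{align}

\subsection{Corrective update}
\label{sec:update}

The operation $\mathsf{Update}(0,F)$ adds $F-F^2$ to $\log H_0$.

For $j\geq1$, the operation $\mathsf{Update}(j,F)$ replaces $B_\pm$ by
$$
B'_\pm=B_\pm+\kappa(\pm F+F^2).
$$
These matrices are positive definite. Primes will always denote quantities after an update. Using the old matrices, define the unitary $U$ and the blocks $\widetilde J_\pm$ by
$$
U=\exp\left(\frac\kappa2ZG\right),\qquad
UJ=\begin{pmatrix}\widetilde J_+\\ \widetilde J_-\end{pmatrix},
$$
and set
$$
E=\diag\left((B'_+)^{-1/2}\widetilde J_+^\dagger,\ (B'_-)^{-1/2}\widetilde J_-^\dagger\right)U.
$$
Lemma~\ref{lem:correction} shows that $E$ is a contraction. The update applies to each cell of level $j$ the channel with Kraus operators
$$
E+\ket\circ\bra\circ+\ket\ast\bra\ast
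\qquad\text{and}\qquad
\ket\ast\bra b\sqrt{I-E^\dagger E},
$$
where $b$ ranges over an orthonormal basis of the active space. Thus the cell is rotated and may be discarded. No outcome of this channel is observed.

Algorithm~\ref{alg:cascade} combines these components. The levels and the count of fired tests persist between calls.

\begin{algorithm}[t]
\caption{$\mathsf{Cascade}(F)$}
\label{alg:cascade}
\begin{algorithmic}[1]
\REQUIRE Hermitian $F$ with $\|F\|\leq1/2$.
\STATE Begin a pass.
\FOR{$j=1,\ldots,L$ and $s\in\{+1,-1\}$}
\IF{$\mathsf{Test}(j,sF)$ fires}
\STATE Run $\mathsf{Update}(j-1,-sF)$ and $\mathsf{Update}(j,sF/2)$.
\IF{$2^L$ tests have fired, or some $B_\pm\not\succeq I/2$}
\STATE \textbf{abort}
\ENDIF
\STATE Go to line 1.
\ENDIF
\ENDFOR
\RETURN $\tr(H_0F)$.
\end{algorithmic}
\end{algorithm}

\section{Disturbance Analysis}
\label{sec:disturbance}

This section defines the damage of one cell and bounds its change under an update and under a test.

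For the analysis only, choose a purification $\psi\in\calH\otimes\calH_{\rm ref}$ of $\rho$. Tensor the active space with $\calH_{\rm ref}$, on which all the matrices above act trivially, and start every cell in the unit vector
$$
\xi_0=\tfrac13(\psi,2\psi)\oplus\tfrac23\ket\circ.
$$
This does not change the distribution of the transcript. To see this, consider the channel that removes coherences between the active, empty, and discarded sectors of a cell and then traces out $\calH_{\rm ref}$. It maps $\xi_0$ to the actual initial state. Applying it to all cells before an update, or before a given test outcome, has the same effect as applying it afterward.

\begin{definition}[Damage operator]
Let $W=\diag(2I,I)$ on the active space, and let $r=\frac12\rho(B_+)+\rho(B_-)$. The damage operator of a cell is
$$
D=W-\ket{J\psi}\bra\circ-\ket\circ\bra{J\psi}+r\ket\circ\bra\circ.
$$
\end{definition}

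If a cell vector $\xi$ has active part $\chi$ and coefficient $z$ on $\ket\circ$, then
$$
\langle\xi,D\xi\rangle=\bigl\|W^{1/2}\chi-zW^{-1/2}J\psi\bigr\|^2.
$$
Hence $D\succeq0$, and initially $D\xi_0=0$.

On the active space, define
$$
Q=\diag\left(B_+^{-1/2}F^2B_+^{-1/2},\ B_-^{-1/2}F^2B_-^{-1/2}\right).
$$
Direct multiplication and $B_\pm^{-1}\preceq2I$ give
\begin{equation}
\label{eq:identities}
J^\dagger GJ=2F,\qquad G^2\preceq2Q,\qquad J^\dagger QJ=2F^2.
\end{equation}
In particular, $\|GJy\|\leq2\|Fy\|$ for every vector $y$.

\begin{lemma}[Correction map]
\label{lem:correction}
If $\|F\|\leq1/2$ and $B_\pm\succeq I/2$, then $E$ is a contraction, $E^\dagger J'=J$, and
$$
E^\dagger WE\preceq W+\frac\kappa2G-\frac\kappa8G^2.
$$
\end{lemma}

\begin{proof}
The definition of $E$ gives $E^\dagger J'=U^\dagger UJ=J$.

We next compute the effect of the rotation. Since $Z$ anticommutes with $ZG$ and $(ZG)^2=-G^2$,
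$$
U^\dagger ZU=Ze^{\kappa ZG}=Z\cos(\kappa G)+\sin(\kappa G).
$$
As $W=\frac32I+\frac12Z$, it follows that
\begin{equation}
\label{eq:rotation}
U^\dagger WU=W+\frac\kappa2G+R,
\end{equation}
where
$$
R=\tfrac12\bigl(\sin(\kappa G)-\kappa G\bigr)-\tfrac12Z\bigl(I-\cos(\kappa G)\bigr).
$$
Both $|\sin x-x|$ and $1-\cos x$ are at most $x^2/2$ for $|x|\leq1$, and $Z$ commutes with $\cos(\kappa G)$. Therefore $\pm R\preceq\kappa^2G^2/2\preceq\kappa^2Q$.

The projectors onto the $+$ and $-$ components are $W-I$ and $2I-W$. By~\eqref{eq:identities} and~\eqref{eq:rotation},
$$
\widetilde J_\pm^\dagger\widetilde J_\pm=B_\pm\pm(\kappa F+J^\dagger RJ).
$$
Since $\kappa\leq1/100$, the matrices $P_\pm=B'_\pm-\widetilde J_\pm^\dagger\widetilde J_\pm$ satisfy
$$
P_\pm\succeq(\kappa-2\kappa^2)F^2\succeq0.98\,\kappa F^2.
$$

Now fix an active vector $\chi$, and put $q=\langle\chi,Q\chi\rangle$ and $\delta_\pm=\|(U\chi)_\pm\|^2-\|(E\chi)_\pm\|^2$. Completing the square gives
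\begin{equation}
\label{eq:loss}
\delta_\pm=\min_y\Bigl\{\bigl\|(U(\chi-Jy))_\pm\bigr\|^2+\langle y,P_\pm y\rangle\Bigr\}.
\end{equation}
Thus $\delta_\pm\geq0$, and $E$ is a contraction.

We claim that $\delta_++\delta_-\geq\kappa q/2$. Fix a sign, let $y$ attain the minimum in~\eqref{eq:loss}, and write $e=\chi-Jy$. Then
$$
\|Fy\|\leq\sqrt{\delta_\pm/(0.98\kappa)},\qquad
\|(Ue)_\pm\|\leq\sqrt{\delta_\pm}.
$$
Moreover, by~\eqref{eq:identities},
$$
\|(U-I)e\|\leq\frac\kappa2\|Ge\|\leq\kappa\sqrt{q/2}+\kappa\|Fy\|.
$$
Since $B_\pm^{-1/2}\chi_\pm=y+B_\pm^{-1/2}e_\pm$ and $\|FB_\pm^{-1/2}\|\leq1$,
\begin{align*}
\|FB_\pm^{-1/2}\chi_\pm\|
&\leq(1+\kappa)\|Fy\|+\sqrt{\delta_\pm}+\kappa\sqrt{q/2}\\
&\leq1.2\sqrt{\delta_\pm/\kappa}+\kappa\sqrt{q/2}.
\end{align*}
The squares of the two left-hand sides sum to $q$. The triangle inequality in $\mathbb R^2$ therefore gives
$$
(1-\kappa)\sqrt q\leq1.2\sqrt{(\delta_++\delta_-)/\kappa},
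$$
which proves the claim. Finally,
\begin{align*}
\langle E\chi,WE\chi\rangle
&=\langle U\chi,WU\chi\rangle-2\delta_+-\delta_-\\
&\leq\left\langle\chi,\left(W+\tfrac\kappa2G\right)\chi\right\rangle+\kappa^2q-\tfrac\kappa2q.
\end{align*}
The last two terms sum to at most $-\kappa q/4\leq-\kappa\|G\chi\|^2/8$.
\end{proof}

\begin{proposition}[Damage under an update]
\label{prop:update}
Under the assumptions of Lemma~\ref{lem:correction}, the one-cell update channel $\calU$ satisfies
$$
\calU^*(D')-D\preceq\frac\kappa2\Bigl[G-\tfrac14G^2+\bigl(3\rho(F^2)-\rho(F)\bigr)\ket\circ\bra\circ\Bigr].
$$
\end{proposition}

\begin{proof}
Since $D'\ket\ast=0$, only the first Kraus operator contributes. The off-diagonal terms are unchanged because $E^\dagger J'=J$. Hence
$$
\calU^*(D')-D=E^\dagger WE-W+(r'-r)\ket\circ\bra\circ.
$$
Here $r'-r=\frac\kappa2(3\rho(F^2)-\rho(F))$, and Lemma~\ref{lem:correction} bounds the rest.
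\end{proof}

\begin{proposition}[Damage under a test]
\label{prop:test}
Let $F$ be admissible, and let $i$ be a cell of a level measured by $\mathsf{Test}(j,F)$. Then
$$
\sum_{y=0}^1K_yD^{(i)}K_y-D^{(i)}\preceq\frac\kappa{36}\,p(X)\left((G^{(i)})^2+\gamma\right).
$$
\end{proposition}

\begin{proof}
Drop the cell index and write $X=Y\pm G/N$, where $Y$ acts on the other cells. Every operator in the statement commutes with $Y$, so we may restrict to an eigenspace and treat $Y$ as a scalar.

For $a\in[-1,1]$, define $\varphi(a)\in(0,\pi/2)$ by
$$
\sin^2\varphi(a)=p(Y\pm a/N).
$$
Let $p_*$ be the minimum of this quantity on $[-1,1]$, and let $\theta=\ell/(N\gamma)=\sqrt\kappa/6$. Because $p'=(\ell/\gamma)p(1-p)$, we have $\sin^2\varphi\leq e^{2\theta}p_*\leq2p_*$ and $|\varphi'|=\frac\theta2\sin\varphi\cos\varphi$. Thus the function $h(a,a')=1-\cos(\varphi(a)-\varphi(a'))$ satisfies
\begin{equation}
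\label{eq:h}
0\leq h(a,a')\leq\tfrac14\theta^2p_*(a-a')^2.
\end{equation}
The Kraus operators are $\sin\varphi(G)$ and $\cos\varphi(G)$. Hence the map $O\mapsto\sum_yK_yOK_y-O$ multiplies the block of $O$ between the eigenvalues $a$ and $a'$ of $G$ by $-h(a,a')$. We apply this map to three parts of $D$.

First, $W-\frac12Z+r\ket\circ\bra\circ$ commutes with $G$ and contributes zero.

Second, $Z$ maps the eigenspace of $a$ into that of $-a$. The part $\frac12Z$ therefore contributes $-\frac12h(G,-G)Z$. The function $a\mapsto h(a,-a)$ is even, so $h(G,-G)$ commutes with $Z$. By~\eqref{eq:h},
$$
-\tfrac12h(G,-G)Z\preceq\tfrac12h(G,-G)\preceq\tfrac12\theta^2p_*G^2.
$$

Third, since $G\ket\circ=0$, the off-diagonal part contributes $h(G,0)\ket{J\psi}\bra\circ$ plus its adjoint. By~\eqref{eq:h}, we can write $h(G,0)=GVG$ with $\|V\|\leq\theta^2p_*/4$. Also $\|GJ\psi\|^2\leq4\rho(F^2)\leq4\gamma$. The expectation of this contribution in a unit vector $\xi$ is thus at most
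$$
\tfrac12\theta^2p_*\|G\xi\|\,\|GJ\psi\|
\leq\tfrac14\theta^2p_*\left(\|G\xi\|^2+4\gamma\right).
$$

The three contributions sum to at most $\theta^2p_*(G^2+\gamma)$. The result follows because $p(X)\succeq p_*$ and $p(X)$ commutes with $G$.
\end{proof}

\section{Potential Analysis}
\label{sec:potential}

We now combine the one-cell bounds into a bound for the whole interaction.

\subsection{Potential Function}

Define $\Psi_0=\tr H_0-\rho(\log H_0)$ and, for $j\geq1$,
$$
\Psi_j=\frac2{\kappa N}\sum_{i=1}^mD^{(i)}+\frac{4^{-j}}d\sum_\pm\tr e^{(I-B_\pm)/\kappa}.
$$
We have $\Psi_0\geq\|H_0\|-\log\|H_0\|>0$ and $\Psi_j\succeq0$. The potential is the positive operator
$$
\Phi=\sum_{j=0}^L2^j\Psi_j.
$$
Its initial expectation is at most $3+\log d$, because all cells start with zero damage.

For $j\geq1$, define the following sums over the cells of level $j$:
$$
S_j(F)=\frac1N\sum_i(G^{(i)})^2,\qquad
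\nu_j=\frac1N\sum_i\ket\circ\bra\circ^{(i)}.
$$
Set $S_0(F)=0$. Let $\Pi$ project onto the subspace on which $|\nu_j-1|>\sqrt\gamma$ for some $j$. Initially, $N\nu_j$ is binomial with $m$ trials and mean $N$. Since $N\gamma\geq60\ell$, Hoeffding's inequality bounds the initial expectation of $\Pi$ by
\begin{equation}
\label{eq:pi}
2L\,e^{-8N\gamma/9}\leq e^{-\ell}.
\end{equation}
Every Kraus operator of the mechanism commutes with $\Pi$.

\subsection{Potential Decrease Under One Test}

\begin{lemma}[Progress of one level]
\label{lem:level}
Let $F$ be admissible, let $0\leq j\leq L$, and let $\calU$ be the channel of $\mathsf{Update}(j,F)$. Then
$$
\calU^*(\Psi'_j)-\Psi_j\preceq M_j(F)-\rho(F)-\tfrac14S_j(F)+8\gamma+\Pi.
$$
\end{lemma}

\begin{proof}
For $j=0$ the channel is the identity, and Lemma~\ref{lem:exp} bounds the change by $M_0(F)-\rho(F)+\rho(F^2)$.

For $j\geq1$, the exponent $(I-B_\pm)/\kappa$ changes by $\mp F-F^2$. By Lemma~\ref{lem:exp}, the trace terms increase by at most $\tr(H_jF)$. Adding Proposition~\ref{prop:update} over the cells bounds the total change by
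$$
M_j(F)-\tfrac14S_j(F)+\nu_j\bigl(3\rho(F^2)-\rho(F)\bigr).
$$
Since $0\preceq\nu_j\preceq9/4$, we have $3\rho(F^2)\nu_j\preceq7\gamma$. Since $|\rho(F)|\leq\min\{\sqrt\gamma,1/2\}$, we also have $(1-\nu_j)\rho(F)\preceq\gamma+\Pi$.
\end{proof}

\begin{theorem}[One-test progress]
\label{thm:step}
Consider $\mathsf{Test}(j,F)$ with $F$ admissible. Let $\calU$ be the channel of the two updates that follow a firing, and let $\Phi'$ be the resulting potential. Then
\begin{multline*}
K_0\Phi K_0+K_1\calU^*(\Phi')K_1\\
\preceq\Phi-\gamma\,p(X)+2^{L-1}(e^{-\ell}+3\Pi).
\end{multline*}
\end{theorem}

\begin{proof}
Abbreviate $S_j=S_j(F)$. Apply Lemma~\ref{lem:level} to $-F$ at level $j-1$ and to $F/2$ at level $j$. With the weights $2^{j-1}$ and $2^j$, the terms $\rho(F)$ cancel, and
\begin{multline}
\label{eq:gain}
\calU^*(\Phi')-\Phi\\
\preceq2^{j-1}\left(-X-\tfrac14S_{j-1}-\tfrac18S_j+24\gamma+3\Pi\right).
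\end{multline}
The test commutes with the potentials of all other levels. Summing Proposition~\ref{prop:test} over the measured cells, with $m/N=9/4$, gives
\begin{multline}
\label{eq:cost}
\sum_yK_y\Phi K_y-\Phi\\
\preceq2^{j-1}p(X)\left(\tfrac1{18}S_{j-1}+\tfrac19S_j+\tfrac38\gamma\right).
\end{multline}
The operators $X$, $S_{j-1}$, $S_j$, and $\Pi$ commute. Multiply~\eqref{eq:gain} by $K_1$ on both sides and add~\eqref{eq:cost}. The coefficients of $S_{j-1}$ and $S_j$ are negative, so the sum is at most
$$
2^{j-1}p(X)(25\gamma-X+3\Pi).
$$
By~\eqref{eq:fire}, $p(X)(25\gamma-X)\preceq-\gamma p(X)+e^{-\ell}$. The claim follows from $1\leq2^{j-1}\leq2^{L-1}$.
\end{proof}

\subsection{Global Utility Bound}

A call $\mathsf{Cascade}(F)$ is \emph{accurate} if it does not abort and its output is within $37L\gamma$ of $\rho(F)$.

\begin{theorem}[Accuracy on admissible queries]
\label{thm:cascade}
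Consider at most $kL2^L$ adaptively chosen calls to Algorithm~\ref{alg:cascade}. Suppose that each query is admissible whenever all earlier calls were accurate. Then all calls are accurate with probability at least $1-\beta$.
\end{theorem}

\begin{proof}
Fix the randomness used to choose the queries, and stop at the first abort or inaccurate output. Every query in the stopped run is admissible. Each pass ends with a firing or an output, so there are at most $kL2^L+2^L\leq k4^L$ passes. Each pass has at most $2L$ tests.

Let $\sigma$ be the state of all cells conditioned on the outcomes so far. Since $\Pi$ commutes with all Kraus operators, $\tr(\sigma\Pi)$ is a nonnegative martingale. By~\eqref{eq:pi}, its expectation at any stopping time is at most $e^{-\ell}$.

Let $\phi\geq0$ be the final value of $\tr(\sigma\Phi)$, and let $u$ be the number of firings. A test fires with conditional probability $\tr(\sigma p(X))$. Taking expectations in Theorem~\ref{thm:step} and summing over the tests yields
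\begin{equation}
\label{eq:energy}
\E[\phi+\gamma u]\leq3+\log d+4\omega,
\qquad \omega=kL8^Le^{-\ell}.
\end{equation}
Note that $6\omega\leq6(16e^{-6})^L\leq1$. We now bound the contribution of each kind of failure from below.

If the run aborts because $u=2^L$, then $\gamma u=\gamma2^L$. If it aborts because some $B_\pm$ has an eigenvalue below $1/2$, then the trace term of that level gives
$$
\phi\geq2^{-L}e^{1/(2\kappa)}/d\geq2^L\geq\gamma2^L.
$$

It remains to treat the event $\mathcal I$ of an inaccurate output. Call a pass \emph{wrong} if $M_0(sF)-\rho(sF)>37L\gamma$ for some sign $s$. This property is determined when the pass begins, and $\mathcal I$ occurs exactly when no test fires in a wrong pass. Apply Lemma~\ref{lem:level} to a hypothetical update of level $L$ by $-sF$. Since $\Psi'_L\succeq0$,
$$
\Psi_L\succeq M_L(sF)-\rho(sF)-8\gamma-\Pi.
$$
With $X_j=M_{j-1}(sF)-M_j(sF)$, we have $M_L(sF)=M_0(sF)-\sum_jX_j$. In a wrong pass it follows that
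$$
\Psi_L\succeq\gamma-\sum_{j=1}^L(X_j-28\gamma)-\Pi.
$$
Let $T$ be the product of the $2L$ operators $K_0$ of this pass. The observables $M_j(F)$ act on different levels, so all factors commute, and $T^2\preceq1-p(X_j)$ for each $j$. By~\eqref{eq:nofire}, $T(X_j-28\gamma)T\preceq e^{-\ell}$. Therefore
$$
T\Phi T\succeq2^L\left(\gamma T^2-Le^{-\ell}-\Pi\right).
$$
Take the expectation in the state at the beginning of the pass. There, $\tr(\sigma T^2)$ is the conditional probability that no test fires. Summing over wrong passes and averaging over histories gives
$$
\E[\phi\mathbf 1_{\mathcal I}]\geq\gamma2^L\Pr[\mathcal I]-2\omega.
$$

An abort and $\mathcal I$ are disjoint events. Combining these bounds with~\eqref{eq:energy} and~\eqref{eq:params}, we obtain
$$
\gamma2^L\Pr[\text{failure}]\leq4+\log d\leq\frac1\kappa\leq\beta\gamma2^L.
\qedhere
$$
\end{proof}

\section{Derivation of the Variance-Adaptive Step}
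\label{sec:step}

Theorem~\ref{thm:cascade} requires a valid second-moment bound for each query. This section obtains such bounds from the cascade itself.

Suppose that $Y$ is Hermitian, $\|Y\|\leq1$, and $w\geq\Gamma$. Define
$$
\mathsf{Est}(Y,w)=\frac1\eta\,\mathsf{Cascade}(\eta Y),\qquad\eta=\sqrt{\gamma/w}.
$$
We always have $\|\eta Y\|\leq1/2$. The query is admissible if $\rho(Y^2)\leq w$, and an accurate call gives
\begin{equation}
\label{eq:est}
|\mathsf{Est}(Y,w)-\rho(Y)|\leq\sqrt{\Gamma w}.
\end{equation}
The step $\eta$ is the ratio of the error scale $\sqrt{\gamma w}$ to the variance scale $w$. It thus corresponds to the step $\log(1+e/v)\approx e/v$ of~\cite{benstaali2026}.

\subsection{Selection of the Scale}

\begin{lemma}[Bernstein-type estimate]
\label{lem:bernstein}
Given $0\preceq A\preceq I$, there is a procedure that makes at most $L$ calls to the cascade, each admissible if the earlier ones were accurate. If all calls are accurate, it estimates $\rho(A)$ within
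$$
2\sqrt{\Gamma\,\Var_\rho(A)}+8\Gamma.
$$
\end{lemma}

\begin{proof}
Let $\mu$ be $\mathsf{Est}(A,1)$ clipped to $[0,1]$, and put $Y=A-\mu I$. Then $\|Y\|\leq1$, and~\eqref{eq:est} gives
$$
s:=\rho(Y^2)\leq\Var_\rho(A)+\Gamma.
$$

Start with $w=1$. While $w\geq64\Gamma$, compute $y=\mathsf{Est}(Y^2,w)$. If $y\leq3w/8$, halve $w$ and continue. Otherwise leave the loop.

The invariant $s\leq w$ holds initially. It makes the next call admissible, since $\rho(Y^4)\leq s$. An accurate call gives $|y-s|\leq w/8$. Hence $w$ is halved only if $s\leq w/2$, and the loop is left early only if $s>w/4$. At the end,
$$
\max\{s,\Gamma\}\leq w\leq\max\{4s,64\Gamma\}\leq4\Var_\rho(A)+64\Gamma.
$$
Return $\mu+\mathsf{Est}(Y,w)$. The error bound follows from~\eqref{eq:est}. Since $\Gamma\geq1/n$ and $n\geq100$, the loop makes at most $\log_2n-5$ calls, so the total is at most $L$.
\end{proof}

\subsection{Removal of the Range Term}

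\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a query $A$ with mean $a$ and variance $v$. Let $x_1<\cdots<x_r$ be its distinct eigenvalues, and let the random variable $\Lambda$ be the outcome of measuring $A$ on $\rho$. Assume for now that all calls are accurate.

Applied to a projector of probability $\pi$, Lemma~\ref{lem:bernstein} has error at most $\pi/2+10\Gamma$. Declare the projector heavy if the estimate exceeds $12\Gamma$, and light otherwise. A heavy projector has $\pi\geq\Gamma$, and a light projector has $\pi\leq44\Gamma$.

Perform a binary search over the spectral projectors for the events $\{\Lambda\geq x_i\}$. Start with index $1$ declared heavy and index $r+1$, the empty event, declared light. The search finds a heavy index followed by a light one. This gives an eigenvalue $t_+$, and the symmetric search gives an eigenvalue $t_-$, such that
\begin{align*}
\Pr[\Lambda\geq t_+]&\geq\Gamma,&\Pr[\Lambda>t_+]&\leq44\Gamma,\\
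\Pr[\Lambda\leq t_-]&\geq\Gamma,&\Pr[\Lambda<t_-]&\leq44\Gamma.
\end{align*}
Since $88\Gamma<1$, we have $t_-\leq t_+$. Chebyshev's inequality gives $t_+\leq a+\sqrt{v/\Gamma}$ and $t_-\geq a-\sqrt{v/\Gamma}$.

Let $\bar A$ be $A$ with its eigenvalues clipped to $[t_-,t_+]$. A $1$-Lipschitz function does not increase variance, so $\Var_\rho(\bar A)\leq v$. If $t_-\geq t_+$, answer $t_+$, which under our assumption equals $\rho(\bar A)$. Otherwise, apply Lemma~\ref{lem:bernstein} to $(\bar A-t_-I)/(t_+-t_-)$ and undo the scaling. In both cases the answer differs from $\rho(\bar A)$ by at most
$$
2\sqrt{\Gamma v}+8\Gamma(t_+-t_-)\leq18\sqrt{\Gamma v}.
$$

To bound the bias, let $O=\max\{\Lambda-t_+,0\}$. Then $\Var(O)\leq v$, and the Cauchy--Schwarz inequality gives
$$
(\E O)^2\leq44\Gamma\bigl(v+(\E O)^2\bigr).
$$
As $\Gamma\leq1/100$, this implies $\E O\leq9\sqrt{\Gamma v}$. The lower tail obeys the same bound and contributes with the opposite sign. Hence $|\rho(\bar A)-a|\leq9\sqrt{\Gamma v}$, and the total error is at most $27\sqrt{\Gamma v}\leq\alpha\sqrt v$.

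Each query uses Lemma~\ref{lem:bernstein} at most $2\lceil\log_2d\rceil+1\leq1/\kappa\leq2^L$ times. The interaction therefore makes at most $kL2^L$ calls to the cascade, each admissible if the earlier ones were accurate. By Theorem~\ref{thm:cascade}, all of them are accurate with probability at least $1-\beta$.
\end{proof}

\section{Copy--Accuracy Trade-off}
\label{sec:tradeoff}

The two update regimes of~\cite{benstaali2026} now appear as two regimes for the number of copies. All statements below concern $k$ adaptive queries and hold with probability at least $1-\beta$.

\begin{corollary}[Additive regime]
If $0\preceq A_t\preceq I$ for all $t$, then $\tO(\sqrt{\log d}\,\log k/\tau^2)$ copies suffice for additive error $\tau\in(0,1]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\alpha=\tau$, and use $v_t\leq1/4$.
\end{proof}

\begin{corollary}[Bernstein-type fast regime]
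\label{cor:fast}
For $\zeta,\tau\in(0,1]$, a total of $\tO(\sqrt{\log d}\,\log k/(\zeta\tau))$ copies suffices for both of the following guarantees. Every query with $v_t\leq\tau/\zeta$ has error at most $\tau$. Every query with $0\preceq A_t\preceq I$ satisfies
$$
|\widehat a_t-a_t|\leq\zeta\min\{a_t,1-a_t\}+\tau.
$$
\end{corollary}

\begin{proof}
With $\alpha^2=\zeta\tau$, the error is at most $\sqrt{\zeta\tau v_t}\leq(\zeta v_t+\tau)/2$. If $0\preceq A_t\preceq I$, then $v_t\leq a_t(1-a_t)$.
\end{proof}

Taking $\zeta=1/B$ with $B\geq1$ gives a cost proportional to $B/\tau$ for the queries with $v_t\leq B\tau$. The mechanism does not know $B$, and other queries may violate this condition.

\begin{corollary}[Classical data]
\label{cor:classical}
Let $P$ be a distribution on a universe of size $d$. Under~\eqref{eq:n}, a computationally unbounded classical algorithm with $n$ independent samples from $P$ answers every real-valued query $q_t$ within $\alpha\sqrt{\Var_P(q_t)}$ of its population mean.
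\end{corollary}

\begin{proof}
Encode each sample as a basis vector, so that $\rho=\diag(P)$, and encode each query as a diagonal matrix. Given the samples, a classical algorithm can track the density matrix of the mechanism and sample its measurement outcomes.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Optimality}

Lyu and Talwar~\cite[Theorems 2 and 12]{lyu2025} show that answering $k$ adaptive bounded classical queries with population error $\alpha$ requires
$$
\Omega\left(\frac{\sqrt{\log d}\,\log k}{\alpha^2\log(1/\alpha)}\right)
$$
samples, in the parameter range considered there. By Corollary~\ref{cor:classical}, condition~\eqref{eq:n} is optimal in that range up to factors polylogarithmic in $n/\beta$. It is not optimal in every range. For example, a constant number of queries can be answered on fresh copies with no dependence on $d$.

\subsection{Application Context}

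Corollary~\ref{cor:fast} applies to $A_t=I-\ket{\phi_t}\bra{\phi_t}$ for adaptively chosen pure states $\phi_t$. It estimates every infidelity above $\tau$ within a constant factor at a cost proportional to $1/\tau$. As a second example, consider observables on $b$ qubits with norm $O(b)$ and variance $O(b)$, such as local energies in a state with short-range correlations. Theorem~\ref{thm:main} gives constant additive error with $\tO(b^{3/2}\log k)$ copies. Rescaling these observables and applying the $1/\alpha^3$ bound gives $\tO(b^{7/2}\log k)$.

\subsection{Theoretical Significance}

The analysis allows the lower levels to be substantially disturbed. It needs only their weighted damage to be controlled, and each detected disagreement reduces the potential by more than the tests add to it on average. The second component of the active space is what makes this balance depend on the variance. It lets the measured operator $G$ anticommute with $Z$, so that Proposition~\ref{prop:test} contains only $G^2$ and $\rho(F^2)$. A term of order $\sqrt{\rho(F^2)}$ would exceed the gain from an update.

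\subsection{Limitations and Extensions}

The guarantee is statistical, and we do not prove differential privacy for the cascade. The mechanism requires quantum memory and collective measurements. It manipulates $d\times d$ matrices, so it is not efficient in the number of qubits. We have not optimized the constants or the powers of $\log(n/\beta)$, and we do not know whether the latter can be removed.

\section{Conclusion}
\label{sec:conclusion}

This paper gave a mechanism that answers $k$ adaptive observables on an unknown $d$-dimensional state within $\alpha\leq1$ standard deviations, using $\tO(\sqrt{\log d}\,\log k/\alpha^2)$ independent copies. The mechanism combines variance-scaled multiplicative weights with a cascade that corrects its own copies. As a result, the $1/\tau^2$ and $1/\tau$ regimes identified for the update count of variance-adaptive PMW have counterparts for the amount of data in online shadow tomography, and one mechanism attains both without advance knowledge of the variances.

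\end{document}
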